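# Certifying Statistical Algorithms When the Verifier's Sample Is Exposed

Claude

*Autonomous unpublished manuscript*

## Abstract

Ngo and Kim [NK26] introduced publicly-verifiable Certificates of Statistical Validity (pvCSVs). They showed that the output of a deterministic algorithm making $k$ adaptive statistical queries of tolerance $\tau$ can be verified with $O(\log k/\tau^2)$ samples. This bound needs the certificate to be independent of the verifier's sample, which fails when the sample is public or heavily reused.

We determine the cost of removing that condition. Over $\{0,1\}^d$, with $d\ge\max\{k,1/\tau\}$, soundness against a prover who sees the sample takes
$$\Theta\big(\min\{k,\ \sqrt k+\log d\}/\tau^2\big)$$
verifier samples in the worst case. With a public random string it takes $\Theta(\sqrt k/\tau^2)$. The lower bounds hold for every verifier and for certificates of any length, and they show that verifying can take exponentially more samples than learning. We also give tight bounds for provers who learn only $b$ bits about the sample or, at constant tolerance, only the verdicts on $t$ earlier certificates.

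## 1 Introduction

A user who receives a trained model would like to check it on a small amount of their own data. Proof systems for learning [GRSY21, MS23] allow this with the help of an untrusted prover. Ngo and Kim [NK26] showed that, for deterministic Statistical Query (SQ) algorithms, one published message is enough. The prover lists the answers to the algorithm's $k$ queries, and the verifier replays the algorithm and tests all the answers in one batch. The test uses $O(\log k)$ samples, whereas the standard mechanisms for running the algorithm use $\tilde O(\sqrt k)$.

The batch test is sound because the certificate is fixed before the sample is drawn. In public verification this order is often reversed. The verifier's data may be a published benchmark, or the prover may have watched the verifier accept and reject earlier submissions.

The question also arises from the definitions in [NK26], which give the cheating prover access to the verifier's SQ oracle. This is harmless for an ideal oracle. If the oracle returns empirical means, however, the prover can read off the sample. The oracle-model results of [NK26] are unaffected, but their sample bounds apply only when the prover has no such access.

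**This Work.** We ask whether a different certificate or a different verifier can keep the logarithmic sample complexity once the sample is exposed. There is considerable freedom: the verifier could demand a canonical transcript, a description of the whole distribution, or noise derived from a random oracle. We show that none of these restores the logarithmic bound, and we find the optimal bound up to constant factors.

### 1.1 Our Contributions

**Definition (open-sample soundness, informal).** A pvCSV is *open-sample sound* if a prover who knows the verifier's distribution and sample is still unlikely to have an invalid hypothesis accepted.

Completeness is unchanged: the honest prover publishes a certificate without seeing any verifier's sample. A scheme *with setup* may also use a public random string or a random oracle. Throughout, $k$ is at least a large absolute constant and $\tau$ is at most a small one.

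**The optimal sample complexity.** Our main result is tight in all three parameters.

**Theorem 1.** *Let $d\ge\max\{k,1/\tau\}$. In the worst case over goals learned by deterministic $k$-query SQ algorithms of tolerance $\tau$ on $\{0,1\}^d$, the optimal verifier sample complexity of an open-sample sound pvCSV is*

- *$\Theta(\sqrt k/\tau^2)$ with setup;*
- *$\Theta(\min\{k,\sqrt k+\log d\}/\tau^2)$ without setup.*

Two different obstructions give the lower bounds.

**Verifying can be exponentially harder than learning.** The first appears in a routine analysis: find the majority value of each binary feature, then report the distribution of the number of features on which an example agrees with the majority.

**Theorem 2.** *This two-round task can be learned from $O(\log k/\tau^2)$ samples, but every open-sample sound pvCSV for it needs $\Omega(\sqrt k/\tau^2)$ verifier samples, even with setup.*

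The attack uses the empirical feature means and one call to the honest prover. It therefore also rules out computational soundness, provided the cheating prover can afford to run the honest one.

**Without setup, the union bound is optimal.** The second obstruction is topological. It gives a bound nearly quadratically larger than the cost of running an arbitrary $k$-query algorithm.

**Theorem 3.** *Without setup, and over unrestricted domains, soundness against a prover who learns $b$ bits about the sample takes $\Theta((\log k+\min\{b,k\})/\tau^2)$ verifier samples in the worst case. In particular, open-sample soundness takes $\Theta(k/\tau^2)$.*

**Reusing a hidden sample.** A verifier that hides its sample still reveals its verdicts.

**Theorem 4.** *Without setup, over unrestricted domains, and for constant $\tau$, soundness against a prover who sees $t$ earlier verdicts takes $\Theta(\log k+\min\{\sqrt t,k\})$ verifier samples in the worst case.*

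For $t\le k^2$, a differentially private verifier of the kind proposed in [NK26] attains this bound.

### 1.2 Technical Overview and Discussion of Results

**Running the honest prover on a look-alike distribution.** Place a prior on the distribution $D$. The cheating prover draws $D'$ from the posterior given the verifier's sample, and certifies $D'$ honestly. The sample is distributed exactly as a sample from $D'$, so completeness forces acceptance. Conditioned on $D'$, however, the feature means of $D$ regress toward $1/2$. With $m$ samples, this shifts the agreement count by about $\sqrt k/(m\tau)$ standard deviations. The shift exceeds $\tau$ until $m\approx\sqrt k/\tau^2$.

**A distribution on which every output is certifiable.** For Theorem 3, the algorithm walks down a binary tree and reports the bias of a coin at the leaf it reaches. A verifier would like to accept only a few leaves for each distribution. The Poincaré–Miranda theorem shows that it cannot: for some distribution, all $2^{k-1}$ leaves have certificates that are usually accepted. We then bias a sparse random set of leaves. The verifier cannot detect the change, and the prover picks a biased leaf on which the sample looks fair.

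**Thinning the transcripts.** For the upper bound, a random table makes most transcripts inadmissible. A transcript is admitted with probability at most $e^K$ times its likelihood under a noisy execution on the verifier's sample. Completeness needs $K\gtrsim k/(m\tau^2)$, and soundness allows $K\lesssim m\tau^2$. These conditions meet at $m\approx\sqrt k/\tau^2$. A random table fails for a given distribution with doubly exponentially small probability, so one fixed table serves all distributions at an additive cost of about $\log d/\tau^2$ samples.

**Limitations.** The scheme attaining Theorem 1 has short certificates, but it is not computationally efficient. We do not determine the dependence on $\tau$ in Theorem 4.

### 1.3 Related Works

**Proof Systems for Learning and Statistics.** The closest work is [NK26], which builds on PAC verification [GRSY21, MS23] and is related to proofs for distribution testing [CG18]. The sample bounds in these works treat the verifier's sample as hidden. We know of no earlier lower bound for general verifiers that exploits its exposure.

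**Adaptive Data Analysis.** Answering $k$ adaptive queries takes $\tilde O(\sqrt k/\tau^2)$ samples [DFH+15a, BNS+16], and $\Omega(\sqrt k)$ are needed against an analyst who knows the distribution [HU14, SU15]. Benchmark reuse is studied in [BH15, AD26]. These results do not imply ours: the task in Theorem 2 is easy to learn, and the bound in Theorem 3 exceeds the cost of answering the queries.

Cohen et al. [CKM+26] prove a nearly linear lower bound for deterministic mechanisms, using queries tailored to the mechanism and the distribution. Our algorithm is fixed before both, and our verifier may toss private coins. The upper bounds in Theorems 3 and 4 are standard description-length and privacy arguments [DFH+15b].

**Techniques.** Fixed-point arguments were used for list replicability in [CMY23, DPVV23], and our use of Poincaré–Miranda follows [CMY23]. Sparse planting is classical [Ing97], and Beta priors are familiar from fingerprinting [SU17]. Our upper bound draws on correlated sampling [BR11, GKM21], Newman's derandomization [New91], supersamples [SZ20], bounded noise [DK22], and the derivation of tail bounds from regret inequalities [RS17].

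## 2 Preliminaries

### 2.1 The Statistical Query Model

A query is a predicate $q:X\to\{0,1\}$, where $X=\{0,1\}^d$. Write $q(D)$ for its mean under a distribution $D$, and $q(S)$ for its empirical mean on $S\in X^m$. A *goal* assigns to each $D$ a set $G(D)$ of valid hypotheses. A deterministic algorithm $\mathcal A$ *$\tau$-SQ learns* $G$ if, for every $D$, it outputs a member of $G(D)$ whenever each query $q$ is answered within $\tau$ of $q(D)$. We assume that $\mathcal A$ always asks exactly $k$ queries.

Set $\lambda=\tau/10$. A *transcript* is a sequence $a=(a_1,\dots,a_k)$ of multiples of $\lambda$ in $[0,1]$. Feeding it to $\mathcal A$ determines queries $q^a_1,\dots,q^a_k$ and an output $h_a$. For a distribution or sample $E$, put
$$\operatorname{err}(a,E)=\max_j|a_j-q_j^a(E)|.$$
If $\operatorname{err}(a,D)\le\tau$, then $h_a\in G(D)$.

### 2.2 Certificates and Exposure

A *claim* $c=(h,\pi)$ consists of a hypothesis and a certificate. It is *valid* for $D$ if $h\in G(D)$. A verifier holds $S\sim D^m$ and accepts $c$ with probability $V(S,c)$. It uses fresh private coins on each claim and keeps no other state. In a scheme with setup, all parties also see a random string $\rho$, drawn independently of $S$ after $D$ is fixed.

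**Definition 2.1.** A scheme is *complete* if, for every $D$, the honest prover's claim, produced without seeing $S$, is valid and accepted with probability at least $0.95$. It is *sound* against a class of provers if, for every $D$, each such prover's final claim is invalid and accepted with probability at most $0.05$. Cheating provers know $D$. We consider four classes.

- **Hidden sample:** the prover learns nothing about $S$.
- **$b$-bit leakage:** the prover chooses $f:X^m\to\{0,1\}^b$ and learns $f(S)$.
- **$t$ verdicts:** the prover adaptively submits up to $t$ claims and sees the verdicts, all computed from $S$, before its final claim.
- **Open sample:** the prover sees $S$.

Our lower bounds allow the honest prover to know $D$ exactly. The verifier of [NK26] gives the following baseline.

**Proposition 2.2.** *If a deterministic $k$-query algorithm $\tau$-SQ learns $G$, then $G$ has a complete scheme without setup that is sound against $b$-bit leakage with $m=O((\log k+b)/\tau^2)$, and open-sample sound with $m=O(k/\tau^2)$.*

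*Proof.* The prover sends $(h_a,a)$ with $\operatorname{err}(a,D)\le\lambda$. The verifier accepts $(h,a)$ if $h=h_a$ and $\operatorname{err}(a,S)\le2\lambda$. Completeness follows from Hoeffding's inequality.

Suppose an invalid claim is accepted, and let $q$ be its first query whose answer is off by more than $\tau$. Then $|q(S)-q(D)|>\lambda$. A deterministic prover with $b$ bits of leakage has at most $2^b$ candidates for $q$. Any prover has at most $21^k$, since each earlier answer takes one of at most $21$ accurate values. A union bound finishes the proof. ∎

### 2.3 Tools

We use the following published results.

**Poincaré–Miranda theorem.** Let $f:[0,1]^I\to\mathbb R^I$ be continuous, with $I$ finite. If $f_v(p)\le0$ whenever $p_v=0$, and $f_v(p)\ge0$ whenever $p_v=1$, then $f$ has a zero.

**Local limit theorem** (Platonov; see [Pit97]). Let $Y$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2>0$, and let $\varphi$ be the standard normal density. For every integer $y$,
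$$\Pr[Y=y]=\sigma^{-1}\varphi((y-\mu)/\sigma)+O(\sigma^{-2}),$$
with an absolute implied constant.

**Interactive fingerprinting codes** ([SU15, Theorem 2.2 and Figure 2], with $\beta=2/5$ and $\delta=1/10$). For every sufficiently large $m$, there is a tracer with $\ell=O(m^2)$ rounds for the following game. An adversary secretly picks $m$ of $10m$ users. In each round, the tracer draws a column $f\in\{\pm1\}^{10m}$, together with private scoring data, afresh from a fixed distribution. The adversary sees the entries of its users who have not yet been accused, and answers with a sign. The tracer may then accuse users. A round is *inconsistent* if the answer equals no entry of $f$. Against every adversary, with probability at least $0.99$, more than $0.4\ell$ rounds are inconsistent and at most $2m$ users are accused.

## 3 A Two-Round Algorithm That Is Hard to Certify

Let $n=\lfloor k/2\rfloor$ and $X=\{0,1\}^n$. For $w\in X$, let $Y_w(x)=|\{j:x_j=w_j\}|$.

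The algorithm first queries each coordinate, and sets $w_j=1$ exactly when the $j$th answer is at least $1/2$. It then queries $\mathbf 1[Y_w\ge\theta]$ for each $\theta\in[n]$, and outputs $w$ together with the answers $F(\theta)$. It $\tau$-SQ learns the goal $G_{\rm score}(D)$ consisting of all $(w,F)$ such that
$$\Pr_D[x_j=w_j]\ge\tfrac12-\tau\ \text{ for all }j,\qquad \big|F(\theta)-\Pr_D[Y_w\ge\theta]\big|\le\tau\ \text{ for all }\theta.$$
Using a fresh sample in each round learns this goal from $O(\log k/\tau^2)$ samples.

We first show that a shift in the mean of $Y_w$ is visible at some threshold. For $r\in[0,1]^n$, let $H_\theta(r)$ be the probability that independent Bernoulli variables with means $r_j$ sum to at least $\theta$.

**Lemma 3.1.** *There are constants $\alpha,C_1>0$ such that the following holds for large $n$. Suppose $\sum_j r_j(1-r_j)$ and $\sum_j r'_j(1-r'_j)$ are both at least $n/8$, and $\Delta=\sum_j(r'_j-r_j)$ lies in $[0,\sqrt n]$. Then for some $\theta\in[n]$,*
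$$H_\theta(r')-H_\theta(r)\ge \alpha\Delta/\sqrt n-C_1\|r'-r\|_1/n.$$

*Proof.* For $s\in[0,1]$, let $\mu_s$ and $\sigma_s^2$ be the mean and variance of the sum at $r^s=r+s(r'-r)$. By concavity of the variance, $n/8\le\sigma_s^2\le n/4$. Take $\theta=\lceil\mu_0\rceil$.

The derivative $\partial_jH_\theta(r^s)$ is the probability that the variables other than the $j$th sum to $\theta-1$. Omitting one variable changes the mean and variance by at most $1$, so the local limit theorem gives
$$\partial_jH_\theta(r^s)=\sigma_s^{-1}\varphi((\theta-\mu_s)/\sigma_s)+O(1/n).$$
The main term does not depend on $j$. It is at least $\alpha/\sqrt n$, because $|\theta-\mu_s|\le\sqrt n+1$. Multiply by $r'_j-r_j$, sum over $j$, and integrate over $s$. ∎

**Theorem 3.2 (Formal Statement of Theorem 2).** *There is a constant $\eta>0$ with the following property. For every complete scheme for $G_{\rm score}$ with $m\le\eta\sqrt n/\tau^2$, with or without setup, there is a product distribution on which an open-sample prover has an invalid claim accepted with probability at least $0.9$.*

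*Proof.* Choose $\eta$ so that $\alpha(3/(1600\eta)-1)\ge4$, and take $\tau$ small and $n$ large in terms of $\eta$. We may assume $m=\lfloor\eta\sqrt n/\tau^2\rfloor$. A verifier that uses fewer samples ignores the surplus, which the prover draws for itself.

*The attack.* Let $D_p$ be the product distribution with mean vector $p$. Draw the $p_j$ independently from $\mathrm{Beta}(\beta,\beta)$, where $2\beta+1=1/(400\tau^2)$, and draw $S\sim D_p^m$. Let $s_j$ be the number of ones in coordinate $j$ of $S$. The prover independently draws
$$p'_j\sim\mathrm{Beta}(\beta+s_j,\ \beta+m-s_j)$$
and submits the honest claim for $D_{p'}$. Let $(w,F)$ be its hypothesis.

*Acceptance.* Since $p'$ is a posterior draw, $(p',S)$ has the same law as $(p,S)$. By completeness, with probability at least $0.95$ the claim is accepted and is valid for $D_{p'}$.

*Invalidity.* Put $u_j=p_j-\frac12$ and $u'_j=p'_j-\frac12$. The Beta moments satisfy $\mathbb Eu_j^2=(10\tau)^2$ and $\mathbb Eu_j^4\le3(10\tau)^4$. By Hölder's inequality, $10\tau/\sqrt3\le\mathbb E|u_j|\le10\tau$.

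From $\mathbb E[u_j\mid S]=(s_j-m/2)/(m+2\beta)$ we get
$$\mathbb E[u_j\mid p']=(1-\kappa)u'_j,\qquad \kappa=\frac{2\beta}{m+2\beta}\in\Big[\frac1{1600\eta\sqrt n},\ \frac1{200\eta\sqrt n}\Big].$$
Also,
$$\mathbb E(u_j-u'_j)^2=2\,\mathbb E\operatorname{Var}(p_j\mid S)\le2\,\mathbb E(p_j-s_j/m)^2\le\frac1{2m}.$$

Let $e_j=2w_j-1$, and define
$$\Delta=\sum_je_j(u'_j-u_j),\qquad \bar\Delta=\kappa\sum_je_ju'_j.$$
Given $p'$, the $u_j$ are independent of each other and of $w$. Hence $\mathbb E(\Delta-\bar\Delta)^2\le n/(2m)$. Since $m\tau^2\to\infty$ with $n$, the inequalities of Chebyshev and Markov show that the following all hold with probability $1-o(1)$, uniformly in $\tau$:

1. $5\tau n\le\|u'\|_1\le11\tau n$;
2. $\|u\|_2^2\le n/8$ and $\|u'\|_2^2\le n/8$;
3. $|\Delta-\bar\Delta|\le\tau\sqrt n$;
4. $C_1\|u'-u\|_1\le\tau n$.

Suppose they hold and the claim is valid for $D_{p'}$. Validity gives $e_ju'_j\ge|u'_j|-2\tau$, so $3\tau n\le\sum_je_ju'_j\le11\tau n$. Therefore
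$$\frac{4\tau}{\alpha}\le\frac{\Delta}{\sqrt n}\le\tau\Big(\frac{11}{200\eta}+1\Big)\le1.$$
Apply Lemma 3.1 with $r_j=\frac12+e_ju_j$ and $r'_j=\frac12+e_ju'_j$. For some $\theta$, the probabilities of $Y_w\ge\theta$ under $D_p$ and $D_{p'}$ differ by at least $3\tau$. As $F(\theta)$ is within $\tau$ of the second, the claim is invalid for $D_p$.

The attack thus succeeds with probability $0.95-o(1)$. Averaging fixes $p$. ∎

## 4 A Linear Lower Bound without Setup

Consider the binary tree whose nodes are the bit strings of length less than $k$. It has $L=2^{k-1}$ leaves. An example $x$ has one bit $x_v$ for each node $v$, so $d=2^k-1$.

The algorithm starts at the root. At an internal node $v$ it queries $x_v$, and moves to $v1$ if the answer is at least $1/2$ and to $v0$ otherwise. At a leaf $z$ it queries $x_z$, and outputs $z$ together with the answer $\theta$. It $\tau$-SQ learns the goal $G_{\rm tree}(D)$ consisting of all $(z,\theta)$ such that

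- $\mathbb E_Dx_v\ge\frac12-\tau$ whenever $v1$ is a prefix of $z$;
- $\mathbb E_Dx_v\le\frac12+\tau$ whenever $v0$ is a prefix of $z$;
- $|\theta-\mathbb E_Dx_z|\le\tau$.

The next lemma holds however many samples the verifier has.

**Lemma 4.1.** *Fix a complete, hidden-sample sound scheme for $G_{\rm tree}$ without setup. There is a product distribution $D_*$ with uniform leaf bits such that every leaf $z$ has a claim $c_z=((z,\theta_z),\pi_z)$ satisfying*
$$|\theta_z-\tfrac12|\le\tau\qquad\text{and}\qquad\mathbb E_{S\sim D_*^m}V(S,c_z)>0.9.$$

*Proof.* Let $I$ be the set of internal nodes. For $p\in[0,1]^I$, let $D_p$ be the product distribution with internal means $p$ and uniform leaf bits. Let $U_z$ be the set of $p$ for which leaf $z$ has a claim as in the statement, with $D_p$ in place of $D_*$.

The acceptance probability of a fixed claim is a polynomial in $p$, so $U_z$ is open in the cube. By completeness, the sets $U_z$ cover the cube. By soundness, a claim witnessing $p\in U_z$ is valid for $D_p$. Thus $U_z$ avoids the face $p_v=0$ if $v1$ is a prefix of $z$, and avoids the face $p_v=1$ if $v0$ is.

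For each node $v$, define
$$\Phi_v(p)=\sum_{\text{leaves }z\text{ with prefix }v}\operatorname{dist}\big(p,\ [0,1]^I\setminus U_z\big).$$
The continuous function $\Phi_{v1}-\Phi_{v0}$ is nonpositive when $p_v=0$ and nonnegative when $p_v=1$. By Poincaré–Miranda, all these functions vanish at a common point $p^*$.

At $p^*$, each node's value is split equally between its children. So every leaf has $\Phi_z(p^*)=\Phi_{\rm root}(p^*)/L$, which is positive because the open sets $U_z$ cover the cube. Hence $p^*$ lies in every $U_z$. Take $D_*=D_{p^*}$. ∎

**Theorem 4.2 (Lower Bound of Theorem 3).** *Every complete scheme for $G_{\rm tree}$ without setup that is sound against $b$-bit leakage has $m=\Omega((\log k+\min\{b,k\})/\tau^2)$.*

*Proof.* Let $\Gamma=(1-36\tau^2)^{-m}\le e^{48m\tau^2}$. Let $\Lambda$ be the likelihood ratio of $m$ coins of mean $\frac12+3\tau$ (or $\frac12-3\tau$) to $m$ fair coins. Under the fair coins,
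$$\mathbb E\Lambda=1,\qquad\mathbb E\Lambda^2\le\Gamma,\qquad\mathbb E\Lambda^{-1}=\Gamma.$$
We bound $\Gamma$ from below twice, using $d_{\rm TV}\le\frac12\sqrt{\chi^2}$.

*The logarithmic term.* Fix a claim that is accepted with probability at least $0.95$ under the uniform distribution. Pick one of the $k-1$ internal nodes on its path at random, and shift that bit's mean by $3\tau$ against the direction of the path. The claim becomes invalid, so it is now accepted with probability at most $0.05$. The resulting mixture of sample distributions has $\chi^2$-divergence at most $\Gamma/(k-1)$ from the uniform one. Hence $\Gamma\ge k-1$.

*The linear term.* Set $R=200\Gamma$, and suppose for contradiction that
$$2^b\ge20R\qquad\text{and}\qquad L\ge10^4R^2\Gamma.\tag{1}$$
Take $D_*$ and the claims $c_z$ from Lemma 4.1. Form a set $Z$ by including each leaf independently with probability $\delta=R/L$. Obtain $D_Z$ from $D_*$ by raising the mean of each leaf in $Z$ to $\frac12+3\tau$. For every $z\in Z$, the claim $c_z$ is invalid for $D_Z$.

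Draw $Z$ and then $S\sim D_Z^m$. Let $\Lambda_z$ be the likelihood ratio of coordinate $z$ of $S$. The marginal law of $S$ has density $\prod_z(1-\delta+\delta\Lambda_z)$ relative to $D_*^m$. Its $\chi^2$-divergence is at most $e^{L\delta^2\Gamma}-1$, so by (1) it is within $0.01$ of $D_*^m$ in total variation.

Call a leaf $z$ *promising* if $V(S,c_z)\ge1/2$ and $\Lambda_z\ge1/(20\Gamma)$. Under $D_*^m$, Markov's inequality shows that each leaf fails to be promising with probability at most $0.2+0.05=1/4$. So at least $L/2$ leaves are promising with probability at least $1/2$ under $D_*^m$, and with probability at least $0.49$ in our experiment.

Given $S$, the events $z\in Z$ are independent. For a promising leaf,
$$\Pr[z\in Z\mid S]=\frac{\delta\Lambda_z}{1-\delta+\delta\Lambda_z}\ge\frac{\delta}{20\Gamma}.$$
If $L/2$ leaves are promising, then $Z$ misses all of them with probability at most $e^{-R/(40\Gamma)}=e^{-5}$. Moreover, $|Z|\le20R\le2^b$ except with probability $0.05$.

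When $|Z|\le 2^b$, the prover leaks the index of a leaf $z\in Z$ maximizing $V(S,c_z)$, and submits $c_z$. It succeeds with probability at least
$$\tfrac12\big(0.49(1-e^{-5})-0.05\big)>0.2.$$
Fixing $Z$ by averaging contradicts soundness. So (1) fails, and $\Gamma=\Omega(\min\{2^b,L^{1/3}\})$. Together with $\Gamma\ge k-1$, this proves the theorem. ∎

Proposition 2.2 gives the matching upper bound, which completes Theorem 3.

## 5 An Open-Sample pvCSV for Every Deterministic SQ Algorithm

Fix an algorithm $\mathcal A$ as in Section 2.1. Write $T=m\lambda^2$, and assume throughout this section that $T\ge C_0\sqrt k$ for a large absolute constant $C_0$.

### 5.1 Noisy Executions

Let $\nu=e^{-\psi}$ be the convolution of two densities: $\frac2\lambda\cos^2(\pi y/\lambda)$ on $[-\lambda/2,\lambda/2]$, and the Laplace density $\frac{\sqrt m}2e^{-\sqrt m|y|}$. Both are log-concave, so $\psi$ is convex. It is also continuously differentiable. For $\xi\sim\nu$,
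$$|\psi'|\le\sqrt m,\qquad\mathbb E\,\psi'(\xi)^2\le\frac{40}{\lambda^2},\qquad\Pr[|\xi|>\lambda]\le e^{-\sqrt T/2}\le\frac1{100k}.\tag{2}$$
The first and third bounds come from the Laplace factor. For the second, the cosine factor has Fisher information $4\pi^2/\lambda^2$, and convolution does not increase Fisher information.

For a distribution or sample $E$, run $\mathcal A$ by answering each query $q_j$ with $y_j=q_j(E)+\xi_j$, rounded to the nearest multiple of $\lambda$ in $[0,1]$. The $\xi_j\sim\nu$ are independent. Let $\mu_E$ be the law of the resulting transcript.

**Lemma 5.1.** *For every $D$, we have $\mathbb E_{S\sim D^m}\,\mathrm{KL}(\mu_D\,\|\,\mu_S)=O(k/T)$.*

*Proof.* Bound KL by $\chi^2$, then use Cauchy–Schwarz and (2). For any shift $\delta$,
$$\mathrm{KL}(\nu(\cdot+\delta)\,\|\,\nu)\le\delta^2\int_0^1\!\!\int\frac{\nu'(y+s\delta)^2}{\nu(y)}\,dy\,ds\le\frac{40}{\lambda^2}\,\delta^2e^{\sqrt m|\delta|}.$$
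By the chain rule and data processing, $\mathrm{KL}(\mu_D\|\mu_S)$ is at most the expectation, over $a\sim\mu_D$, of the sum of these bounds at $\delta_j=q^a_j(S)-q^a_j(D)$. Here $a$ is independent of $S$. Hoeffding's inequality gives $\Pr[\sqrt m|\delta_j|>s]\le2e^{-2s^2}$, so each of the $k$ terms has expectation $O(1/T)$. ∎

The next lemma concerns transcripts that do depend on the sample.

**Lemma 5.2.** *Draw $S\sim D^m$ and then $a\sim\mu_S$. Then*
$$\Pr\big[\exists j:\ |q_j^a(S)-q_j^a(D)|>\lambda\big]\le2k\exp(-T/4+20k/T).$$

*Proof.* Fix $j$ and $s\in\mathbb R$. It suffices to show
$$\mathbb E\,e^{s(q_j^a(S)-q_j^a(D))}\le\exp(s^2/m+20k/T),\tag{3}$$
since we can then take $s=\pm m\lambda/2$ and apply Markov's inequality and a union bound.

Draw $m$ pairs of independent examples from $D$, and uniform signs $\sigma\in\{\pm1\}^m$. Let $S=S_\sigma$ take one example from each pair according to $\sigma$. The remaining examples $S_{-\sigma}$ are independent of $(S,a)$. By Jensen's inequality, replacing $q_j^a(D)$ with $q_j^a(S_{-\sigma})$ can only increase the left side of (3).

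Now fix the pairs, and let $y\in\mathbb R^k$ denote the unrounded answers. The $i$th query satisfies
$$q_i(S_\sigma)=b_i+\langle w_i,\sigma\rangle,\qquad\|w_i\|_2^2\le\frac1{4m},$$
where $b_i$ and $w_i$ depend only on $y_{<i}$. We must bound $\mathbb Ee^{2s\langle w_j,\sigma\rangle}$. Given $\sigma$, the density of $y$ is $\exp\sum_i\ell_i(\sigma)$, where
$$\ell_i(u)=-\psi(y_i-b_i-\langle w_i,u\rangle)$$
is concave on $\mathbb R^m$.

For fixed $y$, run gradient ascent: set $u_1=0$, $g_i=\nabla\ell_i(u_i)$, and $u_{i+1}=u_i+2g_i$. Put $g=\sum_ig_i$. Then $\sum_i\langle g_i,u_i\rangle=\|g\|^2-\sum_i\|g_i\|^2$, so concavity gives
$$\sum_i\ell_i(\sigma)\le\sum_i\big(\ell_i(u_i)+\|g_i\|^2\big)+\langle g,\sigma\rangle-\|g\|^2.$$
For fixed $y$ and uniform $\sigma$, we also have
$$\mathbb E_\sigma e^{\langle g+2sw_j,\sigma\rangle}\le e^{\|g+2sw_j\|^2/2}\le e^{\|g\|^2+s^2/m}.$$
Write $\zeta_i=y_i-b_i-\langle w_i,u_i\rangle$, so that $e^{\ell_i(u_i)}=\nu(\zeta_i)$ and $g_i=\psi'(\zeta_i)w_i$. Combining the last two displays and integrating over $y$,
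$$\mathbb Ee^{2s\langle w_j,\sigma\rangle}\le e^{s^2/m}\int\prod_{i=1}^k\nu(\zeta_i)\,e^{\psi'(\zeta_i)^2/(4m)}\,dy.$$
Each $y_i-\zeta_i$ depends only on $y_{<i}$. Integrating from $y_k$ down to $y_1$, the integral equals $\big(\mathbb Ee^{\psi'(\xi)^2/(4m)}\big)^k$. By (2) and the bound $e^x\le1+2x$ on $[0,1]$, this is at most $e^{20k/T}$. ∎

### 5.2 The Protocol

> **Protocol 1: Verification of a thinned transcript**
>
> **Public table:** a number $\rho_a\in[0,1]$ for each transcript $a$.
>
> **Verifier:** given a sample $S$ and a claim $(h,a)$, accept if and only if
> 1. $h=h_a$;
> 2. $\operatorname{err}(a,S)\le3\lambda$;
> 3. $\rho_a\le e^{T/10}\mu_S(a)$.

Say that $a$ is accepted if $(h_a,a)$ is. Call a table *good for $D$* if the following hold over $S\sim D^m$.

- **(C)** Some fixed $a$ with $\operatorname{err}(a,D)\le2\lambda$ is accepted with probability at least $0.98$.
- **(S)** With probability at least $0.99$, no $a$ with $\operatorname{err}(a,D)>4\lambda$ is accepted.

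**Lemma 5.3.** *For every $D$, a table of independent uniform entries is good for $D$ except with probability $2\exp(-e^{T/20}/2)$.*

*Proof.* *Property (C):* Draw $a\sim\mu_D$ and $S\sim D^m$ independently. Say that the pair *fails* if $\mu_S(a)<e^{-T/20}\mu_D(a)$, or if $|q_j^a(S)-q_j^a(D)|>\lambda$ for some $j$. The positive part of a log-likelihood ratio has expectation at most $\mathrm{KL}+1$. By Lemma 5.1 and the inequalities of Markov and Hoeffding, the pair fails with probability at most
$$O(k/T^2)+20/T+2ke^{-2T}\le0.002.$$

Let $W$ be the set of transcripts that have $\operatorname{err}(a,D)\le2\lambda$ and fail with probability at most $0.02$ over $S$. By (2) and Markov's inequality, $\mu_D(W)\ge1/2$. Any $a\in W$ with $\rho_a\le e^{T/20}\mu_D(a)$ witnesses (C). The probability that there is no such $a$ is at most $\exp(-e^{T/20}\mu_D(W))$.

*Property (S):* For each $a$ with $\operatorname{err}(a,D)>4\lambda$, let $\alpha_a$ be its acceptance probability over $S$. This depends only on $\rho_a$, so the $\alpha_a$ are independent. Passing step 2 forces a fixed query of $a$ to deviate from its mean by more than $\lambda$. Hence $\alpha_a\le2e^{-2T}\le e^{-T}$.

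For fixed $S$, step 3 passes with probability at most $e^{T/10}\mu_S(a)$. Lemma 5.2 therefore gives
$$\mathbb E\sum_a\alpha_a\le e^{T/10}\cdot2k\,e^{-T/4+20k/T}\le0.001.$$
Since $e^T\alpha_a\in[0,1]$, independence gives $\mathbb E\exp(e^T\sum_a\alpha_a)\le\exp(0.002e^T)$. So $\sum_a\alpha_a\le0.01$, which implies (S), except with probability $\exp(-0.008e^T)$. ∎

### 5.3 Removing the Setup

**Lemma 5.4.** *Fix $f_1,\dots,f_M:X^m\to[0,1]$. Let $\hat D$ be the empirical distribution of $N\ge Cm^2\log(2M)/\lambda^2$ draws from $D$, for a large constant $C$. With probability at least $0.99$, we have $|\mathbb E_{\hat D^m}f_i-\mathbb E_{D^m}f_i|\le\lambda$ for all $i$.*

*Proof.* The expectation of $\mathbb E_{\hat D^m}f_i$ is within $m^2/N$ of $\mathbb E_{D^m}f_i$, since $m^2/N$ bounds the probability of resampling some index twice. Changing one of the $N$ draws changes $\mathbb E_{\hat D^m}f_i$ by at most $m/N$. Apply McDiarmid's inequality and a union bound. ∎

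**Theorem 5.5 (Upper Bound of Theorem 1).** *Suppose a deterministic $k$-query algorithm $\tau$-SQ learns $G$ over $\{0,1\}^d$. Then $G$ has a complete, open-sample sound scheme with the following complexities.*

- *Verifier samples: $m=O(\sqrt k/\tau^2)$ with setup, and $m=O((\sqrt k+\log(d/\tau))/\tau^2)$ without.*
- *Honest prover samples: $N=O(m^2k\log(1/\tau)/\tau^2)$.*
- *Certificate size: $O(k\log(1/\tau))$.*

*Proof.* Use Protocol 1. The honest prover forms the empirical distribution $\hat D$ of $N$ samples, and publishes a transcript witnessing (C) for $\hat D$.

With setup, the table is the public random string. By Lemma 5.3, it is good for $\hat D$ with probability at least $0.999$, and likewise for $D$.

Without setup, take $T=C(\sqrt k+\log(d/\tau))$ for a large constant $C$, so that $e^{T/20}/2>dN+2$. There are at most $2^{dN}$ empirical distributions of $N$ points. By Lemma 5.3 and a union bound, some table is good for all of them. Build this table into the verifier.

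For a given table and $D$, apply Lemma 5.4 to the following functions of $S$:

- the empirical mean of each query $q_j^a$;
- the acceptance indicator of each transcript;
- the indicator $B$ that some $a$ with $\operatorname{err}(a,D)>\tau$ is accepted.

There are $(1/\tau)^{O(k)}$ functions, so the stated $N$ suffices. We may assume $\lambda\le0.01$.

*Completeness:* Suppose the table is good for $\hat D$ and the conclusion of Lemma 5.4 holds. Then the published transcript has $\operatorname{err}(a,D)\le3\lambda$, and it is accepted with probability at least $0.97$. The total failure probability is below $0.05$.

*Soundness:* With setup, this follows from (S) for $D$. Without setup, fix any $\hat D$ satisfying the conclusion of Lemma 5.4. If $\operatorname{err}(a,D)>\tau$, then $\operatorname{err}(a,\hat D)>4\lambda$. So (S) for $\hat D$ gives $\mathbb E_{\hat D^m}B\le0.01$, and hence $\mathbb E_{D^m}B\le0.02$. ∎

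*Proof of Theorem 1.* The upper bounds follow from Theorem 5.5 and Proposition 2.2, using $d\ge1/\tau$. Theorem 3.2 gives $\Omega(\sqrt k/\tau^2)$ in both models. Without setup, apply Theorem 4.2 to the tree with $k'=\min\{k,\lfloor\log_2d\rfloor\}$ queries, taking $b=k'$, to get $\Omega(k'/\tau^2)$. In both constructions we pad examples with ignored coordinates. Finally, $\max\{\sqrt k,k'\}=\Omega(\min\{k,\sqrt k+\log d\})$. ∎

## 6 Reusing a Sample across Verdicts

We now prove Theorem 4. In view of Proposition 2.2 and of Theorem 4.2 with $b=0$, it remains to account for the $\sqrt t$ term.

**Proposition 6.1.** *If a deterministic $k$-query algorithm $\tau$-SQ learns $G$, then $G$ has a complete scheme without setup that is sound against $t$ verdicts with $m=O((\log k+\sqrt t)/\tau^2)$.*

*Proof.* Use the honest prover of Proposition 2.2. The verifier accepts $(h,a)$ if $h=h_a$ and $\operatorname{err}(a,S)+\xi\le6\lambda$, where $\xi$ is Laplace noise of scale $\lambda$. Completeness follows from Hoeffding's inequality and $\Pr[\xi>4\lambda]<0.01$.

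Fix a deterministic cheating prover, let $W$ be the sequence of verdicts, and put $T=m\lambda^2$. Each verdict is $\varepsilon$-differentially private with $\varepsilon=1/(m\lambda)\le1$. Changing one example therefore changes the law of $W$ by at most $2t\varepsilon^2$ in KL-divergence [DRV10]. As the examples $x_i$ are independent,
$$I(S;W)\le\sum_iI(x_i;W\mid x_{-i})\le2t/T.$$

Suppose the final transcript has an answer that is off by more than $\tau$, and let $q$ be the first such query. If $W$ were independent of $S$, the event $|q(S)-q(D)|>\lambda$ would have probability at most $2e^{-2T}$. By data processing, its actual probability is at most
$$\frac{2t/T+\ln2}{2T-\ln2}\le0.01.$$
Outside this event, acceptance requires $\xi<-3\lambda$, which has probability less than $0.03$. ∎

For the lower bound, we hide a fingerprinting code among the leaves supplied by Lemma 4.1.

**Theorem 6.2 (Lower Bound of Theorem 4).** *Every complete scheme for $G_{\rm tree}$ without setup that is sound against $t$ verdicts has $m=\Omega(\min\{\sqrt t,k\})$.*

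*Proof.* By Theorem 4.2, $m$ is large enough for the fingerprinting code of Section 2.3, which has length $\ell=O(m^2)$. Suppose that $m\le k/100$ and $\ell\le t$. We derive a contradiction. Take $D_*$ and the claims $c_z$ from Lemma 4.1.

*The distribution.* Consider the $R=\ell\,2^{10m}$ pairs $e=(j,A)$ with $j\in[\ell]$ and $A\subseteq[10m]$. For each pair, independently draw a code column $f^e$ with its scoring data. Assign distinct uniformly random leaves $z^e$ to the pairs. To sample from $D$, draw a hidden uniform user $i\in[10m]$ and an example $x\sim D_*$. Then overwrite $x_{z^e}$ with $1$ for every $e=(j,A)$ such that $i\notin A$ and $f^e_i=-1$.

*The attack.* The prover runs the tracer. In round $j$, let $A_j$ be the set of users accused so far, and let $e=(j,A_j)$. The prover uses column $f^e$, submits $c_{z^e}$, and gives the tracer the answer $+1$ for acceptance or $-1$ for rejection. It stops at a uniformly random round $J$, whose claim is final.

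If the final column is identically $-1$ and $|A_J|\le2m$, then the final leaf has mean at least $0.9$, so the claim is invalid. We show that this happens, with the claim accepted, with probability more than $0.2$.

*An ideal experiment.* Let $y^e\in\{0,1\}^m$ be the pattern of the sample at leaf $z^e$. Given the hidden users and the columns, its overwritten entries are $1$ and its other entries are independent fair bits. In the ideal experiment, draw the users, columns and patterns in the same way, but draw $S\sim D_*^m$ independently of them. Then choose each $z^e$ independently and uniformly among the leaves at which $S$ has pattern $y^e$, or arbitrarily if there is none.

We claim that the two experiments are within $0.01$ in total variation. Put $\varepsilon=L^{-1/4}$, and call $S$ *balanced* if every pattern occurs at $(1-\varepsilon)L2^{-m}$ or more leaves. In the ideal experiment, $S$ is unbalanced with probability at most $4^m/\sqrt L$, by Chebyshev's inequality. For balanced $S$, two chosen leaves coincide with probability at most $R^22^m/L$.

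Condition on the users, columns and patterns. Consider an outcome in which $S$ is balanced and the leaves are distinct and carry the prescribed patterns. Relative to $D_*^m$ and independent uniform leaves, its real density is at least $2^{mR}$, and its ideal density is at most $(1-\varepsilon)^{-R}2^{mR}$. The total variation distance is therefore at most
$$4^m/\sqrt L+R^22^m/L+R\varepsilon\le0.01,$$
since $m\le k/100$ and $k$ is large.

*Tracing.* In the ideal experiment, the triples $(f^e,y^e,z^e)$ are independent given $S$ and the hidden users. So each round's column is fresh. Its verdict can be generated from $S$, the hidden users, and the column's entries at those hidden users who have not been accused. The verifier thus acts as a legal adversary in the fingerprinting game, with its coalition padded to size $m$. With probability at least $0.99\cdot0.4$, round $J$ is inconsistent and $|A_J|\le2m$.

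An inconsistent round either rejects on an all-$(+1)$ column or accepts on an all-$(-1)$ column. An all-$(+1)$ column produces a uniform pattern. For balanced $S$, it therefore selects each leaf with probability at most $1/((1-\varepsilon)L)$. By Lemma 4.1, the first kind of inconsistency has probability at most $0.01+0.1/(1-\varepsilon)\le0.12$.

The real attack thus succeeds with probability at least $0.396-0.12-0.01>0.2$. Fixing the columns and leaves by averaging gives a distribution $D$ on which soundness fails. ∎

## References

- [AD26] Y. Allouah, J. Duchi. How reusable are benchmarks with richer feedback? arXiv:2609.32109, 2026.
- [BH15] A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML 2015.
- [BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
- [BR11] M. Braverman, A. Rao. Information equals amortized communication. FOCS 2011.
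- [CG18] A. Chiesa, T. Gur. Proofs of proximity for distribution testing. ITCS 2018.
- [CKM+26] E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
- [CMY23] Z. Chase, S. Moran, A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.
- [DFH+15a] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- [DFH+15b] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.
- [DK22] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.
- [DPVV23] P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS 2023.
- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
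- [GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.
- [GRSY21] S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS 2021.
- [HU14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
- [Ing97] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.
- [MS23] S. Mutreja, J. Shafer. PAC verification of statistical algorithms. COLT 2023.
- [New91] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.
- [NK26] M. Ngo, M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.
- [Pit97] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, 1997.
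- [RS17] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT 2017.
- [SU15] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015; arXiv:1410.1228.
- [SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
- [SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.
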